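\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tp}{T_\mathrm{p}}
\newcommand{\Tt}{\mathcal{T}_\mathrm{t}}
\newcommand{\xr}{x_\mathrm{r}}
\newcommand{\xt}{x_\mathrm{t}}
\newcommand{\Gt}{G_\mathrm{t}}
\newcommand{\Yt}{\mathcal{Y}_\mathrm{t}}
\newcommand{\lt}{\lambda_\mathrm{t}}
\newcommand{\ds}{\,\mathrm{d}s}

\title{\LARGE \bf
A Null-Vector Proof of Excitation Injection by Reference Replay
under Concurrent Learning Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Concurrent learning identifies unknown parameters once its recorded data
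has finite excitation (FE). For a plant $\dot x=Y(x)\theta+u$ with
continuous regressor $Y$, Kaufmann and Reger showed that replaying a
training segment in the reference produces FE in finite time, provided
that the segment passes an offline test and data acquisition is
synchronized with the replay. We give a shorter proof of their theorems
under the same hypotheses, for both of their update laws at once. As long
as FE is absent, the data matrix has a null vector, and evaluating the
training data on this vector replaces all perturbation estimates by one
inequality. Given an upper bound on the initial Lyapunov-function value,
the same inequality bounds the time-to-FE. This bound needs no Lipschitz
continuity of $Y$, and for locally Lipschitz $Y$ it improves the known
cycle count, before rounding, by a factor of at least four. A worked
example illustrates the findings.
\end{abstract}

\section{Introduction}\label{sec:intro}

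Lyapunov-based adaptive control achieves asymptotic tracking in the
presence of linearly parameterized uncertainty, but its parameter estimates
need not approach the true values unless the regressor is persistently
exciting (PE) \cite{narendra,sastry}. Concurrent learning (CL) weakens this
requirement by feeding recorded data into the update law
\cite{chowdhary,pan,parikh}. Once the matrix built from this data is
positive definite, a property called finite excitation (FE), tracking and
estimation errors decay exponentially. The data, however, is recorded along
a closed-loop trajectory that depends on the unknown parameters. It is
therefore not clear in advance that FE will ever occur.

Two works resolve this by modifying the reference temporarily. Gallegos and
Aguila-Camacho \cite{gallegos} treat an estimator with integral memory and
use a reference on which the regressor is PE. Kaufmann and Reger \cite{kr}
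treat data acquired at discrete instants and repeat a training segment
until FE is detected. Their central result (\cite{kr}, Thms.~1,~2) states
that this takes finite time if the segment passes an offline test and data
acquisition is synchronized with the replay. For each of two update laws,
their proof expands the closed-loop data matrix around its training
counterpart and estimates the cross terms, which gives a lower bound on the
minimal eigenvalue. For locally Lipschitz regressors, two further chains of
estimates bound the time-to-FE (\cite{kr}, Thm.~3).

In this work, we prove these results without estimating any closed-loop
eigenvalue. \textit{A replay cycle that fails to deliver FE supplies a
direction in which its data vanishes. In that direction, the training data
consists of nothing but the mismatch between reference and closed-loop
regressor.} Hence, each such cycle contains a fixed amount of mismatch
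(Lemma~\ref{lem:null}). Since the mismatch dies out, FE must occur, which
recovers the central result of \cite{kr} in full (Theorem~\ref{thm:main}).
Adding up the mismatch over the cycles bounds the time-to-FE in terms of the
initial Lyapunov-function value, for every continuous regressor
(Theorem~\ref{thm:bound}). The relation to earlier work is detailed in
Subsection~\ref{sec:context}.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector
and for the largest singular value of a matrix, $|\mathcal T|$ for the
cardinality of a set, and $\mathbb N_0=\{0,1,\ldots\}$.

\section{Preliminaries}\label{sec:prelim}

We first recall the setting of \cite{kr}, in a notation that covers both
update laws. The plant and the control law are
\begin{align}
\dot x&=Y(x)\theta+u,\label{plant}\\
u&=-Ke-Y(x)\hat\theta+\dot x_\mathrm{r},\label{control}
\end{align}
where $Y:\R^n\to\R^{n\times p}$ is known and continuous, $\theta\in\R^p$ is
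unknown and constant, $e=x-\xr$ is the tracking error, and
$K=K^\top\succ0$. Let $\kappa=\lambda_{\min}(K)$,
$\tilde\theta=\hat\theta-\theta$ and $z=(e^\top,\tilde\theta^\top)^\top$.
Then
\begin{align}\label{error}
\dot e=-Ke-Y(x)\tilde\theta .
\end{align}

\subsection{Data-augmented update laws}

Fix a window length $\Delta t>0$.\footnote{For $\Delta t=0$, which
\cite{kr} formally admits, all data vanishes and the offline test fails.
Steps 1a) and 1b) below remain valid.} At an instant $\tau\geq\Delta t$, a
matrix $G(\tau)\succeq0$ and a vector $g(\tau)$ are acquired from the window
$I(\tau)=[\tau-\Delta t,\tau]$ in one of two ways. Integral CL
\cite{parikh} uses $\mathcal Y(\tau)=\int_{I(\tau)}Y(x)\ds$ and
\begin{equation}\tag{A}\label{A}
\begin{aligned}
G(\tau)&=\mathcal Y(\tau)^\top\mathcal Y(\tau),\\
g(\tau)&=\mathcal Y(\tau)^\top\textstyle\int_{I(\tau)}(\dot x-u)\ds .
\end{aligned}
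\end{equation}
The second method (cf.\ \cite{pan,kr}) multiplies before integrating:
\begin{equation}\tag{B}\label{B}
\begin{aligned}
G(\tau)&=\textstyle\int_{I(\tau)}Y(x)^\top Y(x)\ds,\\
g(\tau)&=\textstyle\int_{I(\tau)}Y(x)^\top(\dot x-u)\ds .
\end{aligned}
\end{equation}
In an implementation, the terms containing $\dot x$ are evaluated as an
increment of $x$ and as a path integral, respectively. In both cases,
\eqref{plant} gives $g(\tau)=G(\tau)\theta$.

Given a finite set $\mathcal T(t)\subseteq[\Delta t,t]$ of stored instants,
a gain $k(t)\geq0$ and $\Gamma=\Gamma^\top\succ0$, the update law is
\begin{align}\label{update}
\dot{\hat\theta}=\Gamma\Big(Y(x)^\top e
-k\textstyle\sum_{\tau\in\mathcal T(t)}
\big(G(\tau)\hat\theta-g(\tau)\big)\Big).
\end{align}
Define the data matrix $H(t)=\sum_{\tau\in\mathcal T(t)}G(\tau)\succeq0$.
By \eqref{error} and \eqref{update}, the Lyapunov function
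$V=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$, which we
regard as a function of time, satisfies
\begin{align}\label{Vdot}
\dot V=-e^\top Ke-k\,\tilde\theta^\top H\tilde\theta\leq-\kappa\|e\|^2 .
\end{align}
The first instant of FE is $T^\star=\min\{t\geq\Delta t:H(t)\succ0\}$, with
$T^\star=\infty$ if there is no such instant.\footnote{As in \cite{kr}, it
is understood that $k(\cdot)$ and $\mathcal T(\cdot)$ are regular enough
for the closed loop and $T^\star$ to be defined: bounded solutions can be
continued, and the minimum is attained whenever the set is nonempty. All
statements apply to every solution, so uniqueness is not needed.}

\subsection{Reference replay}

A training segment is a function $\xt\in C^1([0,\Tp])$, $\Tp\geq\Delta t$,
whose value and derivative at $\Tp$ agree with those at $0$. Reference
replay sets
\begin{align}\label{replay}
\xr(t)=\begin{cases}
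\xt(t-\lfloor t/\Tp\rfloor\Tp),&t<T^\star,\\
x_\mathrm{d}(t),&t\geq T^\star,
\end{cases}
\end{align}
where $x_\mathrm{d}$ is any $C^1$ function on $[T^\star,\infty)$ that is
bounded together with its derivative. The reference may jump at $T^\star$,
which reinitializes $e$.

Let $\Tt\subset[\Delta t,\Tp]$ be a finite, nonempty set of training
instants, and let $T_{\max}=\max\Tt$. For $\tau\in\Tt$, define $\Yt(\tau)$
and $\Gt(\tau)$ like $\mathcal Y(\tau)$ and $G(\tau)$, with $\xt$ in place
of $x$. The \textit{offline excitation test} is
\begin{align}\label{test}
\lt=\lambda_{\min}\Big(\textstyle\sum_{\tau\in\Tt}\Gt(\tau)\Big)>0 .
\end{align}
The data of cycle $l\in\mathbb N_0$ stems from the interval
$J_l=[l\Tp,t_l]$, where $t_l=l\Tp+T_{\max}$. We call cycle $l$
\textit{unsuccessful} if $t_l<T^\star$. The \textit{replay requirement} is
\begin{equation}\label{sync}
\begin{aligned}
\mathcal T(t_l)&\supseteq\{l\Tp+\tau:\tau\in\Tt\}&&\text{if }t_l<T^\star,\\
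\mathcal T(t)&=\mathcal T(T^\star)&&\text{if }t\geq T^\star .
\end{aligned}
\end{equation}

\section{Results}\label{sec:results}

Let $\gamma=\Delta t$ for \eqref{A} and $\gamma=1$ for \eqref{B}. We measure
the excitation of the training segment by the offline quantity
\begin{align}\label{rho}
\rho=\frac1\gamma\,\min_{\|v\|=1}\,\max_{\tau\in\Tt}\,v^\top\Gt(\tau)v .
\end{align}
A maximum is at least the mean, so $\rho\geq\lt/(\gamma|\Tt|)$. Thus, the
test \eqref{test} implies $\rho>0$.

\subsection{Occurrence of FE and exponential convergence}

The following observation is the only step in which the two
data-acquisition methods have to be distinguished.

\begin{lemma}\label{lem:null}
Under \eqref{replay} and \eqref{sync}, each unsuccessful cycle $l$ satisfies
\begin{align}\label{key}
\textstyle\int_{J_l}\|Y(\xr)-Y(x)\|^2\ds\geq\rho .
\end{align}
\end{lemma}

\begin{proof}
Since $t_l<T^\star$, there is a unit vector $v$ with $H(t_l)v=0$. All
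summands of $H(t_l)$ are positive semidefinite, so \eqref{sync} gives
$v^\top G(l\Tp+\tau)v=0$ for every $\tau\in\Tt$. Choose $\tau\in\Tt$ with
$v^\top\Gt(\tau)v\geq\gamma\rho$. On $I=I(l\Tp+\tau)\subseteq J_l$, the
reference repeats $\xt|_{I(\tau)}$. Let $d=(Y(\xr)-Y(x))v$.

For \eqref{A}, we have $\int_IY(x)v\ds=0$, and Cauchy--Schwarz gives
\begin{align*}
v^\top\Gt(\tau)v=\big\|\textstyle\int_Id\ds\big\|^2
\leq\Delta t\int_I\|d\|^2\ds .
\end{align*}
For \eqref{B}, we have $Y(x)v=0$ on $I$, and hence
\begin{align*}
v^\top\Gt(\tau)v=\textstyle\int_I\|d\|^2\ds .
\end{align*}
In both cases $\int_I\|d\|^2\ds\geq\rho$, which implies \eqref{key}.
\end{proof}

We now obtain the central result of \cite{kr}. Case \eqref{A} is their
Theorem~1, and case \eqref{B} is their Theorem~2.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{plant} with continuous $Y$ under the control law
\eqref{control}, the update law \eqref{update} with data \eqref{A} or
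\eqref{B}, and reference replay \eqref{replay}. Then $z$ is bounded and
$e(t)\to0$ as $t\to\infty$. If \eqref{test} and \eqref{sync} hold, then
$T^\star<\infty$. If, in addition, $k(t)=k^\star>0$ for $t\geq T^\star$,
then
\begin{align}\label{exp}
\|z(t)\|\leq M^\star V(T^\star)^{1/2}\,\mathrm{e}^{-c^\star(t-T^\star)}
\quad\forall t\geq T^\star,
\end{align}
where $M^\star=(2/\min\{1,\lambda_{\min}(\Gamma^{-1})\})^{1/2}$ and
\begin{align*}
c^\star=\frac{\min\{\kappa,\,k^\star\lambda_{\min}(H(T^\star))\}}
{\max\{1,\lambda_{\max}(\Gamma^{-1})\}}>0 .
\end{align*}
The rate $c^\star$ can be made arbitrarily large by choice of $K$ and
$k^\star$.
\end{theorem}

\begin{proof}
1a) \textit{Boundedness.} By \eqref{Vdot}, $V$ is nonincreasing apart from
at most one finite jump at $T^\star$. As $\|z\|\leq M^\star V^{1/2}$, the
state $z$ is bounded. So are $x=\xr+e$, $Y(x)$ and, by \eqref{error},
$\dot e$.

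1b) \textit{Asymptotic tracking.} Integrating \eqref{Vdot} before and after
$T^\star$ shows that $\|e\|^2$ is integrable on $[0,\infty)$. Hence, so is
$3\|e\|\,e^\top\dot e$, the derivative of $\|e\|^3$ away from $T^\star$.
Therefore, $\|e\|^3$ has a limit, which is zero because $e\in L^2$.

1c) \textit{FE-occurrence.} The signals $x$ and $\xr$ stay in a compact set,
on which $Y$ is uniformly continuous. Thus, $e\to0$ yields
$Y(\xr)-Y(x)\to0$, and the integral in \eqref{key} tends to zero as
$l\to\infty$. Since $\rho>0$, Lemma~\ref{lem:null} shows that not all cycles
are unsuccessful, i.e.\ $T^\star<\infty$.

1d) \textit{Exponential convergence.} For $t\geq T^\star$, we have
$H(t)=H(T^\star)\succ0$ by \eqref{sync}. Combining \eqref{Vdot} with
$2V\leq\max\{1,\lambda_{\max}(\Gamma^{-1})\}\|z\|^2$ gives
$\dot V\leq-2c^\star V$, and \eqref{exp} follows from
$\|z\|\leq M^\star V^{1/2}$. Finally, $H(T^\star)$ does not depend on
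$k^\star$. Any rate is therefore reached by choosing first $\kappa$ and
then, at $T^\star$, the gain $k^\star$ large enough.
\end{proof}

\begin{remark}
Step 1c) can also be carried out by passing to the limit in the data. If
$T^\star=\infty$, then $x(l\Tp+s)\to\xt(s)$ boundedly on $[0,\Tp]$, so
$G(l\Tp+\tau)\to\Gt(\tau)$ by dominated convergence. By \eqref{test} and
\eqref{sync}, $H(t_l)\succ0$ for large $l$, a contradiction. This is the
strategy of \cite{kr} without its estimates. Unlike Lemma~\ref{lem:null},
it gives no bound on the number of cycles.
\end{remark}

\subsection{Upper bound on $T^\star$ for continuous regressors}

Let $\bar V\geq V(0)$, and let $\Xi$ be the compact tube of all points within
distance $(2\bar V)^{1/2}$ of $\xt([0,\Tp])$. Consider constants
$\varepsilon,C\geq0$ such that
\begin{align}\label{modulus}
\|Y(\xi)-Y(\eta)\|^2\leq\varepsilon+C\|\xi-\eta\|^2
\quad\forall\xi,\eta\in\Xi .
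\end{align}
For every $\varepsilon>0$, continuity of $Y$ suffices to find such a $C$.
Indeed, take $\delta>0$ such that the left-hand side is at most
$\varepsilon$ whenever $\|\xi-\eta\|\leq\delta$, and set $C=(2M/\delta)^2$
with $M=\max_{\xi\in\Xi}\|Y(\xi)\|$. None of these constants depends on $K$.

\begin{theorem}\label{thm:bound}
In the closed loop of Theorem~\ref{thm:main}, let \eqref{test} and
\eqref{sync} hold, let $\bar V\geq V(0)$, and let $\varepsilon,C$ satisfy
\eqref{modulus} with $\varepsilon T_{\max}<\rho$. Then
\begin{align}\label{bound}
T^\star\leq N\Tp+T_{\max},\quad
N=\Big\lfloor\frac{C\bar V}{\kappa(\rho-\varepsilon T_{\max})}\Big\rfloor .
\end{align}
In particular, $T^\star\leq T_{\max}$ if
$\kappa>C\bar V/(\rho-\varepsilon T_{\max})$.
\end{theorem}

\begin{proof}
On $[0,T^\star)$, \eqref{Vdot} gives $\|e\|^2\leq2\bar V$, so that
$x,\xr\in\Xi$. It also gives $\int_0^{T^\star}\|e\|^2\ds\leq\bar V/\kappa$.
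By \eqref{key} and \eqref{modulus}, each unsuccessful cycle satisfies
$C\int_{J_l}\|e\|^2\ds\geq\rho-\varepsilon T_{\max}$. The intervals $J_l$
have disjoint interiors, so at most $N$ cycles are unsuccessful. If
$t_N<T^\star$, the $N+1$ cycles $0,\ldots,N$ would all be unsuccessful.
Hence, $T^\star\leq t_N$.
\end{proof}

\subsection{Comparison of the bounds for Lipschitz regressors}

Suppose that $Y$ has Lipschitz constant $L$ on $\Xi$, and let
$M_\mathrm{t}=\max_{s\in[0,\Tp]}\|Y(\xt(s))\|\leq M$. The bound of
(\cite{kr}, Thm.~3) is $T^\star\leq\lfloor\beta\rfloor\Tp+T_{\max}$, where
\begin{align}\label{old}
\beta=\frac{\bar VT_{\max}}{\kappa}\Big(\frac{SL}{\lt}\Big)^2
\end{align}
with $S=2\sum_{\tau\in\Tt}\|\Yt(\tau)\|$ for \eqref{A} and
$S=(M_\mathrm{t}+M)|\Tt|$ for \eqref{B}. It is contained in the following
consequence of Theorem~\ref{thm:bound}.

\begin{corollary}\label{cor:lip}
In the closed loop of Theorem~\ref{thm:main}, let \eqref{test} and
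\eqref{sync} hold, let $\bar V\geq V(0)$, and let $Y$ be $L$-Lipschitz on
$\Xi$. Then $T^\star\leq N\Tp+T_{\max}$ with
$N=\lfloor L^2\bar V/(\kappa\rho)\rfloor$, and
\begin{align*}
\frac{L^2\bar V}{\kappa\rho}\leq\frac{\Delta t}{4T_{\max}}\,\beta
\leq\frac\beta4 .
\end{align*}
\end{corollary}

\begin{proof}
Take $\varepsilon=0$ and $C=L^2$ in Theorem~\ref{thm:bound}. For the
comparison, let $v$ attain the minimum in \eqref{rho}. For \eqref{A}, each
$v^\top\Gt(\tau)v$ is at most $\Delta t\rho$ and at most $\|\Yt(\tau)\|^2$.
For \eqref{B}, it is at most $\rho$ and at most $\Delta tM_\mathrm{t}^2$.
Taking the geometric mean of the two bounds and summing over $\tau\in\Tt$
yields $\lt\leq\frac12S(\Delta t\rho)^{1/2}$ in both cases. Thus,
$1/\rho\leq\Delta tS^2/(4\lt^2)$, and $\Delta t\leq T_{\max}$ completes the
proof.
\end{proof}

\subsection{Contextualization w.r.t.\ earlier work}\label{sec:context}

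The replay mechanism, the offline test and the statement of
Theorem~\ref{thm:main} are due to Kaufmann and Reger \cite{kr}. As explained
there, an existence result for FE under an integral-memory estimator was
given earlier in (\cite{gallegos}, Thm.~5.6). Steps 1a) and 1d) are the usual
Lyapunov arguments of CL \cite{chowdhary,parikh}, and 1b) is the argument
behind Tao's alternative to Barbalat's lemma \cite{tao}. We include them for
completeness; the simplification concerns the occurrence of FE.

The idea of charging each unsuccessful cycle to the finite $L^2$-energy of
$e$, used in Theorem~\ref{thm:bound}, comes from the proof of (\cite{kr},
Thm.~3). That proof also selects a null vector, but inserts it into the
perturbation estimates after these have been derived for arbitrary vectors.
Lemma~\ref{lem:null} starts from the null vector instead. No cross terms then
arise, the factors $S$ in \eqref{old} disappear, and one inequality serves
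both update laws and both theorems. In spirit, the lemma is a single-window
relative of the classical fact that PE survives $L^2$-perturbations
(\cite{sastry}, Ch.~2). No result of these works is used in our proofs.

\section{Example}\label{sec:example}

Let $n=1$, $p=2$ and $Y(x)=(1,\ y(x))$ with an odd, continuous function $y$.
We use \eqref{A} with $\xt(s)=\sin s$, $\Tp=2\pi$, $\Delta t=\pi$ and
$\Tt=\{\pi,2\pi\}$, and assume \eqref{sync}. With
$a=\int_0^\pi y(\sin s)\ds$, the two training records $\Yt(\tau)$ are
$(\pi,\ \pm a)$. If $0<a\leq\pi$, then $\lt=2a^2$ and
\begin{align*}
\rho=\frac1\pi\min_{\|v\|=1}(\pi|v_1|+a|v_2|)^2=\frac{a^2}{\pi}.
\end{align*}

First, let $y(x)=x$, so that $a=2$ and $L=1$. Corollary~\ref{cor:lip} gives
$N=\lfloor\pi\bar V/(4\kappa)\rfloor$, whereas \eqref{old} gives
$\beta=\pi(\pi^2+4)\bar V/(2\kappa)$. For $\bar V=5$ and $\kappa=1$, FE is
guaranteed by cycle $3$ instead of cycle $108$.

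Second, let $y(x)=\operatorname{sgn}(x)|x|^{1/2}$, so that $0<a<\pi$. This
regressor is not locally Lipschitz, and \eqref{old} is unavailable. However,
$|y(\xi)-y(\eta)|^2\leq2|\xi-\eta|\leq\varepsilon+|\xi-\eta|^2/\varepsilon$
for every $\varepsilon>0$. Theorem~\ref{thm:bound} with
$\varepsilon=\rho/(4\pi)$ and $C=1/\varepsilon$ therefore yields
$N=\lfloor8\pi\bar V/(\kappa\rho^2)\rfloor$.

\end{document}
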